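# Fast Tree Embeddings of Random Walks in Large Directed Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reranking with relevance feedback asks for the probability that a random walk meets a positive label before a negative one, for labels that are unknown when the graph is indexed. We show that on every weighted directed graph this reduces to a problem on trees. There is a random rooted forest in which, for every label set, the nearest labeled ancestor of a node is distributed exactly as the first label its walk meets. With high probability the forest has $O(\log n)$ copies of each of the $n$ nodes, and this is optimal.

Our main result is a fast construction. If the graph has $m$ edges and the walk stops with probability at least $\delta$ at each step, we sample a forest with relative error $\epsilon$ and additive error $\eta$ in time $(m/\epsilon)\,\mathrm{polylog}(n/\delta\epsilon\eta)$. For constant accuracy and polynomial $1/\delta$ this has two consequences. First, an index built in nearly linear time supports label insertions, label deletions and score queries in polylogarithmic time, for labels chosen independently of the index. Second, the best set of $k$ positive labels, measured by total score, can be approximated within $1-1/e-\epsilon$ in nearly linear time for every $k$.

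**Categories and Subject Descriptors:** H.3.3 [Information Systems]: Information Storage and Retrieval

**General Terms:** Algorithms, Theory

**Keywords:** random walk, harmonic function, tree embedding, directed graph, influence maximization

## 1. INTRODUCTION

A user who searches a citation graph or the web can often mark a few results as relevant or irrelevant. A natural score for any other node is the probability that its random walk reaches a relevant node first. This is the harmonic function of the labels [25]. The graph is large and is known in advance, while the labels are few and change with every click.

One option is to solve a linear system after each click, but even a nearly linear time solver [7] reads the whole graph. Sarkar and Moore [18] instead cut the walk off after $T\approx10$ steps and search outward from the labels. The cost of their sampling grows with $T$, the cost of their search depends on how fast neighborhoods grow, and their bound on the number of high-scoring nodes needs an undirected graph. They also ask how to choose nodes to label, having observed that labels help most when walks reach them easily.

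In this paper we ask whether a directed graph can be indexed once so that any labels can be handled quickly, without restricting the walks to be short. On a rooted tree whose edges point upward the problem is easy, since the answer is the nearest labeled ancestor. We reduce all graphs to this case.

1. **Structure (Theorem 4.1).** Every finite Markov chain has an exact random forest representation with $O(\log n)$ copies of each node, with high probability. The forest does not depend on the labels. Some chains need $\Omega(\log n)$ copies.
2. **Construction (Theorem 5.3).** If the walk stops with probability at least $\delta$ per step, an approximate representation can be sampled in nearly linear time. The time depends only polylogarithmically on the walk length $1/\delta$.
3. **Reranking (Theorems 6.1 and 6.2).** For such walks, with $1/\delta$ polynomial and constant accuracy, label updates and score queries take polylogarithmic time. Labels must be independent of the index, or else bounded in number at a proportional cost. Finding the approximate top $k$ nodes touches only the in-neighbors of the positive labels and of the output.
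4. **Label selection (Theorem 6.3).** For such walks, a $(1-1/e-\epsilon)$-optimal set of $k$ positive labels can be found in time $m\cdot\mathrm{poly}(1/\epsilon,\log(n/\delta))$.

The main difficulty is the construction. We need about $n$ walks of length up to $1/\delta$, which may be $n^{10}$, so we cannot simulate them. We build them in compressed form by repeatedly joining random pieces of walks. The pieces are reused many times, so the resulting sequences need not be close in distribution to random walks. We prove that they nevertheless meet any given label set with almost the right probabilities.

Section 2 reviews earlier work and section 3 gives examples. Section 4 defines the forests. Section 5 presents the algorithms and section 6 their consequences. The longer proofs are in the appendix.

## 2. PREVIOUS WORK

We discuss dynamic Laplacian algorithms first, then tree embeddings and elimination, and finally label selection.

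The closest data structures maintain Schur complements of undirected graphs as terminals are added. Durfee et al. [10] store random walks and shorten them at each new terminal. Goranci et al. [12] reach subpolynomial amortized time for effective resistances under edge insertions. Their terminal-robust sets, obtained by a minimax argument, play a role similar to our stop sets. Peng et al. [17] treat dynamic random walk quantities on expanders and on a restricted class of directed graphs. These works allow the edges to change, which we do not. However, the guarantees of [10, 12] concern energies, which do not control the harmonic function at an individual node. We know of no published index with nearly linear preprocessing and polylogarithmic label updates and queries for long walks on general directed graphs.

Random tree embeddings are a standard tool for distances [11], also with several copies of each node [13]. Ours preserve hitting distributions. Stopping a walk and continuing along a stored one is familiar from Wilson's algorithm [23] and from walk stitching [9]. To decide where to stop we use a theorem on committee elections, due to Jiang, Munagala and Wang [14] and sharpened in [5]. Our algorithmic version uses the random sampling argument behind least-element lists [6].

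Randomized Gaussian elimination with a matrix martingale analysis is due to Kyng and Sachdeva [15]. Cohen et al. [7] extend it to directed graphs by pairing incoming and outgoing edges at random and measuring error in an accumulated norm. Our splicing step follows this idea. The new requirement is to be correct for labels placed later on nodes that have been eliminated, with small relative error at each node. The inequality that provides this (Lemma C.2) is in the spirit of the localization of electrical flows [19] and of entropy bounds for harmonic functions [2].

The total score is a submodular function of the positive labels, so greedy selection achieves $1-1/e$ [4]. Direct implementations solve linear systems for every selected label, and sampling implementations pay for the length of the walks [16]. For cascade models of influence, Seddighin [20] and Zhang [24] recently removed the factor $k$ from the running time of Borgs et al. [3]. We borrow from this line of work the reduction to maximum coverage and the idea of reserving a small part of the budget.

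## 3. MOTIVATION

Consider the directed cycle $a\to b\to c\to a$. No tree on three vertices represents its walks, because $a$ would have to lie both above and below $b$. The upward path $a,b,c,a,b$ represents all three walks if we enter it at the first, second or third vertex. So copies are needed.

Now suppose that $n/2$ papers all cite the first paper of a citation chain of length $n/2$. Storing a separate walk for each paper takes quadratic space, and one label on the chain affects $n/2$ stored walks. The remedy is to stop these walks at the head of the chain and let them share a continuation. By the Markov property, sharing does not change the law of any single walk. We will see that every graph has a small set of such stopping places.

## 4. HARMONIC FUNCTIONS AND COPY FORESTS

Let $P$ be a nonnegative matrix on a set $V$ of $n\ge2$ nodes, with row sums at most 1. A walk moves from $u$ to $w$ with probability $P(u,w)$ and stops with the remaining probability. Let $m$ be $n$ plus the number of nonzero entries.

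A *labeling* is a set $L\subseteq V$ with values $y:L\to[0,1]$. For a sequence $W$ of nodes, let $y(W)$ be the value of its first labeled entry, or 0 if it has none. The *harmonic function* is
$$f(v)=\mathbb E\,y(\text{walk from }v),$$
where the walk includes $v$ itself. With values in $\{0,1\}$, this is the probability of meeting a positive label before a negative one.

We call $P$ *$\delta$-discounted* if its row sums are at most $1-\delta$. Replacing any $P$ by $(1-\delta)P$ changes $f(v)$ by at most $\delta\,\mathbb E_v[T_L;T_L<\infty]$, where $T_L$ is the hitting time of $L$. So a polynomially small $\delta$ recovers the undiscounted function whenever hitting times are polynomial. This includes undirected and Eulerian graphs with polynomial weight ratio.

A *copy forest* is a rooted forest in which every vertex is either blank or a *copy* of a node. Every node $v$ has an entry vertex. Reading the copies from that vertex to its root gives a sequence $F(v)$. The *width* is the largest number of copies of one node.

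### 4.1 Stop Sets and Loads

For a multiset $S$ of sources and a *stop set* $B\subseteq V$, the *load* of $a\notin B$ is
$$\ell_{S,B}(a)=\sum_{v\in S}\Pr\nolimits_v(\text{the walk visits }a\text{ before any node of }B).$$
Nodes of $B$ have load 0. Loads can only decrease when $B$ grows.

Suppose we have sets $V=S_0,S_1,\dots,S_K=\emptyset$ with $|S_{j+1}|\le|S_j|/2$, so that $K\le\log_2n+1$. They need not be nested. We assemble a forest as follows.

```
For every j < K and every v in S_j:
1. Create a blank vertex (v,j). The entry vertex of v is (v,0).
2. Obtain a list W_v of the distinct nodes on a walk from v, in
   order of first visit, ending at the first node of S_{j+1}, if any.
3. Above (v,j), place a path with one copy of each entry of W_v
   that is outside S_{j+1}.
4. If W_v ends at z in S_{j+1}, attach the top of the path to (z,j+1).
```

There are at most $2n$ blank vertices. With true walks, the expected number of copies of $a$ at level $j$ is $\ell_{S_j,S_{j+1}}(a)$.

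### 4.2 The Exact Embedding

View each walk as a voter who ranks the nodes in order of first visit. A stop set with small loads is then a committee to which few voters prefer any one outsider. Such committees always exist, and we prove (appendix A) the following.

**THEOREM 4.1.** *For every $P$ there is a random copy forest such that $\mathbb E\,y(F(v))=f(v)$ for every labeling and every node $v$, and whose width is $O(\log n)$ with high probability. For every power of two $n$, there is a weighted undirected graph on which every random copy forest satisfying this identity has expected width at least $\frac14\log_2n$.*

## 5. ALGORITHMS

We need to find the stop sets and to generate the lists. In this section $P$ is $\delta$-discounted and $\epsilon,\eta\in(0,1/2)$. The notation $\tilde O$ hides powers of the logarithms of $n$ and of the other parameters. As in [7], we count exact arithmetic operations.

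We use one algorithmic result as a black box [7, Corollary 1.2, with the reductions of 8]. Linear systems in $I-P$ or $I-P^\top$ can be solved to relative error $\zeta$, with failure probability $\zeta$, in time $m\,\mathrm{polylog}(n/\delta\zeta)$.

Let $s(u)$ be the multiplicity of $u$ in $S$. One solve, whose result can be checked, gives a vector $d_0$ with
$$s(u)+1\le d_0(u)-\sum_wd_0(w)P(w,u)\le s(u)+3.\tag{1}$$
It follows that $d_0\ge1$ and $\sum_ud_0(u)\le(|S|+3n)/\delta$.

### 5.1 Choosing the Stop Set

Let $\mathrm{cov}_S(Z)=\sum_{v\in S}\Pr_v(\text{the walk visits }Z)$. Given parameters $R\ge k\ge1$ and $\beta\in(0,1]$, we sample the overloaded nodes at a rate that doubles in each round.

```
1. Set B = {}, O = V, t = ceil(log2(8n/β)), C' = 32tR/(βk).
2. For i = 0,...,t:
   a. Put each node of O in Z_i independently with probability
      p_i = 2^(i-t). Add Z_i to B.
   b. Estimate the loads. Remove from O every node of load at
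      most C', and no node of load above 4C'.
3. Return B if |B| <= βk. Otherwise start again.
```

After $O(\log(1/\eta))$ unsuccessful attempts we return the empty set. We prove the following in appendix B.

**LEMMA 5.1.** *The algorithm takes time $\tilde O(m+|S|)$ and returns $B$ with $|B|\le\beta k$. Suppose $\mathrm{cov}_S(Z)\le R(1+|Z|/k)$ for all $Z$. Then with probability at least $1-\eta$ all loads are $O\big(\frac R{\beta k}\log\frac n\beta\big)$.*

The hypothesis always holds for $R=k=|S|$. With $\beta=1/2$ this halves the number of sources and gives loads $O(\log n)$.

### 5.2 The Splicing Algorithm

The algorithm maintains a weighted directed multigraph. Its *ports* are the nodes of $V$ and one *source port* $v^*$ for each element $v$ of $S$. There is also a ground vertex $\bot$. An edge $e$ is called a *strand*. It has a tail $e^-$, a head $e^+$, a weight $\omega_e$, and a *text*, which is a sequence of nodes. The initial strands are:

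| tail → head | weight | text |
|---|---|---|
| $u\to w$, if $P(u,w)>0$ | $d_0(u)P(u,w)$ | $w$ |
| $u\to\bot$ | $d_0(u)(1-\sum_wP(u,w))$ | empty |
| $\bot\to u$ | $d_0(u)-\sum_wd_0(w)P(w,u)-s(u)$ | $u$ |
| $v^*\to v$ | 1 | $v$ |
| $\bot\to v^*$ | 1 | empty |

Let $m_0=O(m+|S|)$ be their number. At each port $x$ the incoming and outgoing weights have the same total, which we call $d(x)$.

Suppose $e$ enters and $e'$ leaves a node $x\in V$. A *splice* of amount $\alpha$ subtracts $\alpha$ from each of their weights, or $2\alpha$ if $e=e'$. It then creates a strand $ee'$ of weight $\alpha$ from $e^-$ to $e'^+$. The new text is the concatenation of the two old texts, and is stored as two pointers. A splice lowers $d(x)$ by $\alpha$ and changes no other degree. The text of a strand with head $x\in V$ always ends in $x$.

The amounts must be small enough that no splice has much effect on any labeling. Give each initial strand the resistance $r(e)=1/\omega_e$, using its initial weight, and put $r(ee')=r(e)+r(e')$. The algorithm also keeps numbers $\kappa(x)$, which are zero outside $V$. Define
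$$\rho(e)=2r(e)+\kappa(e^-)+\kappa(e^+),\qquad q_e=\min\{\omega_e,\ \tau/\rho(e)\}.$$
The amount is $\alpha(e,e')=\min\{q_e,q_{e'}\}$ for $e\ne e'$, and $\alpha(e,e)=q_e/2$.

Given a load bound $C\ge1$ and a small absolute constant $\gamma$, the parameters are
$$\Gamma=\frac{4(n+|S|)}\delta,\quad \xi=\frac{\epsilon\eta}{100},\quad\Lambda=\ln\frac\Gamma\xi,\quad\tau=\frac{\gamma\epsilon}{C\Lambda^3},$$
$$J=\lceil8\Lambda\rceil,\quad\Phi=2m_0+4Jn,\quad N=\lceil16J\Phi/\tau\rceil.$$

```
1. Create the initial strands and set κ = 0.
2. Run J phases. In each phase:
   a. For x in V, set d'(x) = d(x) and add 2/d'(x) to κ(x).
      Call x active as long as d(x) > d'(x)/2.
   b. Run N steps. A step makes at most one splice. It splices
      a pair (e,e') meeting at an active x with probability
              ω_e ω_e' / (N d(x) α(e,e')).
3. Independently for each source port v*, draw an outgoing strand
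   with probability equal to its weight. Let W_v list the distinct
   nodes of its text, in order, ending at the first node of B, if any.
```

The algorithm gives up and returns empty lists if it fails to obtain (1), if more than $7J\Phi/\tau$ strands have positive weight, or if it would violate the time bound or part (a) below.

**THEOREM 5.2.** *The algorithm takes time $\tilde O(C^2(m+|S|)/\epsilon)$, and:*

*(a) Every node outside $B$ is in at most $12C+3\Lambda$ lists.*

*Suppose all loads $\ell_{S,B}(a)$ are at most $C$. Then there is an event $\mathcal G$ of probability at least $1-\eta$ such that, for every labeling with $L\supseteq B$:*

*(b) For every $v\in S$, $\;|\mathbb E\,y(W_v)-f(v)|\le\epsilon f(v)+\eta$.*

*(c) For every $R\ge\max\{1,\sum_{v\in S}f(v)\}$,*
$$\Pr\Big(\mathcal G\text{ and }\Big|\sum_{v\in S}\big(y(W_v)-f(v)\big)\Big|>\epsilon R\Big)\le4e^{-\epsilon^2R/70}.$$

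Part (c) says that sums over the lists concentrate as they would for independent walks.

The proof is in appendix C, and its idea is as follows. For any labeling, a splice is a rank-one change of the linear system for $f$. Its first-order effect has mean zero. The resistances ensure that the rest is only an $O(\tau)$ fraction of the first-order effect. An entropy inequality bounds the total absolute first-order effect on $f(v)$ in a phase by about $\Lambda f(v)$. The relative bias is therefore $O(\tau\Lambda J)$.

### 5.3 The Fast Embedding

We run the assembly of section 4.1, taking the stop sets from Lemma 5.1 and the lists from an independent run of the splicing algorithm at each level. Appendix D proves our main theorem.

**THEOREM 5.3.** *For every $\delta$-discounted $P$, one can sample in time $\tilde O(m/\epsilon)$ a copy forest of width $O(\log n\cdot\log(n/\delta\epsilon\eta))$ such that, for every labeling and every node $v$,*
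$$|\mathbb E\,y(F(v))-f(v)|\le\epsilon f(v)+\eta.$$

## 6. RESULTS

We now apply these algorithms to reranking and label selection. The graph is fixed throughout.

### 6.1 Dynamic Labels

**THEOREM 6.1.** *Let $P$ be $\delta$-discounted and $\epsilon,\lambda\in(0,1/2)$, with $1/\delta$, $1/\epsilon$ and $1/\lambda$ polynomial in $n$. For $Q=O(\epsilon^{-2}\lambda^{-1}\log n)$, an index of $O(Qn\log^2n)$ words can be built in time $\tilde O(Qm/\epsilon)$. It inserts or deletes a label in time $O(Q\log^3n)$ and returns an estimate $\hat f(v)$ in time $O(Q\log n)$. For a labeling chosen independently of the index, with high probability*
$$|\hat f(v)-f(v)|\le\epsilon(f(v)+\lambda)\quad\text{for all }v.$$
*If $Q$ is multiplied by $l$, then with high probability this holds simultaneously for all $\{0,1\}$-labelings with at most $l$ labels.*

*Proof.* Sample $Q$ independent forests with errors $\epsilon/4$ and $\epsilon\lambda/4$. Equip each with a structure that marks a vertex, unmarks it, or finds its nearest marked ancestor in time $O(\log n)$ [1]. To label a node, mark its $O(\log^2n)$ copies in every forest. Let $\hat f(v)$ be the average of $y(F(v))$ over the forests. Bernstein's inequality and a union bound over the nodes give the first claim. A union bound over at most $(2n+1)^l$ labelings gives the second. ∎

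The last statement covers a user who reacts to earlier rankings. The relative error also covers the smoothed conditional score of [18], which is $(f_++\lambda)/(f_++f_-+2\lambda)$. Here $f_+$ and $f_-$ are the probabilities that the first label is positive and negative. Estimating both gives this score within a factor $1\pm O(\epsilon)$.

The index can also be split among the nodes. Let each node keep the depth-first numbers of its entry vertices and the depth-first intervals of its copies, which takes $O(Q\log^3n)$ bits. The nearest labeled ancestor is the shortest labeled interval containing the entry number. Hence $\hat f(v)$ is determined by the label values and the records of $v$ and of the labeled nodes.

### 6.2 The Top k Nodes

Let the labels have values in $\{0,1\}$. The *frontier* consists of the unlabeled, unreported nodes with an edge to a positive label or a reported node. We repeatedly report the frontier node with the largest estimate.

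**THEOREM 6.2.** *Suppose $|\hat f-f|\le\epsilon$ at all nodes. Then each reported node has a score within $2\epsilon$ of the best unlabeled node not yet reported. If the frontier is empty, all remaining unlabeled nodes have score 0. The number of queries is at most the total in-degree of the positive labels and the reported nodes.*

*Proof.* A walk from an unlabeled, unreported node $u$ whose first label is positive must visit the frontier before that label. By the strong Markov property, $f(u)$ is at most the largest value of $f$ on the frontier, and is 0 if the frontier is empty. Choosing by $\hat f$ loses at most $2\epsilon$. A node is queried only when it enters the frontier. ∎

### 6.3 Selecting the Labels

Fix a set of negative labels, possibly empty. For a set $A$ of other nodes, let $\mathrm{Inf}(A)=\sum_vf(v)$ when $A$ is labeled positive. This is the harmonic influence of $A$. It measures how easily walks reach $A$, and so formalizes one criterion for choosing labels suggested in [18].

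**THEOREM 6.3.** *For every $\delta$-discounted $P$, every set of negative labels and every $k$, one can find in time $m\cdot\mathrm{poly}(1/\epsilon,\log(n/\delta))$ a set $A$ with $|A|\le k$ such that, with high probability,*
$$\mathrm{Inf}(A)\ge(1-1/e-\epsilon)\max_{|A'|\le k}\mathrm{Inf}(A').$$

The proof (appendix E) spends an $\epsilon$ fraction of the budget on a stop set and covers the spliced lists greedily. Theorem 5.2(c) makes one run of splicing accurate for all candidate sets at once.

### 6.4 The T-Step Measure

The measure of [18] with a sharp cutoff $T$ has an exact embedding that takes time $\tilde O(m+nT)$, for any $P$. Choose the stop sets for $(1-\frac1{2T})P$. Since $(1-\frac1{2T})^T\ge\frac12$, the loads of $T$-step walks of $P$ are at most twice as large. Obtain each list by simulating $T$ steps, and record elapsed times as edge lengths. The width is $O(\log^2n)$ with high probability. By the strong Markov property, the first label within distance $T$ of an entry vertex has the correct law. For a sharp cutoff we have not removed the term $nT$.

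## 7. CONCLUSION

The hitting distributions of any directed graph are those of a random forest of logarithmic width. For discounted walks of polynomial length, an approximate forest of polylogarithmic width can be built in nearly linear time. This gives fast reranking, and the same sampler gives fast label selection. We have not optimized the logarithmic factors or run experiments. Two questions remain open here: polylogarithmic time for an unbounded number of adaptively chosen labels, and a nearly linear construction for undiscounted walks with exponential hitting times.

## 8. REFERENCES

[1] S. Alstrup, T. Husfeldt, and T. Rauhe. Marked ancestor problems. In *FOCS*, 1998.

[2] I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin. Disorder, entropy and harmonic functions. *Ann. Probab.*, 2015.

[3] C. Borgs, M. Brautbar, J. Chayes, and B. Lucier. Maximizing social influence in nearly optimal time. In *SODA*, 2014.

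[4] Z. Boyd, N. Fraiman, J. Marzuola, P. Mucha, and B. Osting. Targeting influence in a harmonic opinion model. arXiv:2407.00213, 2024.

[5] M. Charikar, A. Lassota, P. Ramakrishnan, A. Vetta, and K. Wang. Six candidates suffice to win a voter majority. arXiv:2411.03390, 2024.

[6] E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *JCSS*, 1997.

[7] M. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. Rao, and A. Sidford. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. In *FOCS*, 2018.

[8] M. Cohen, J. Kelner, J. Peebles, R. Peng, A. Sidford, and A. Vladu. Faster algorithms for computing the stationary distribution, simulating random walks, and more. In *FOCS*, 2016.

[9] A. Das Sarma, S. Gollapudi, and R. Panigrahy. Estimating PageRank on graph streams. *JACM*, 2011.

[10] D. Durfee, Y. Gao, G. Goranci, and R. Peng. Fully dynamic spectral vertex sparsifiers and applications. In *STOC*, 2019.

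[11] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. In *STOC*, 2003.

[12] G. Goranci, R. Kyng, M. Probst Gutenberg, Y. Zhao, and G. Zöcklein. Incremental all-pairs effective resistance in almost-linear time. arXiv:2612.24247, 2026.

[13] B. Haeupler, D. Hershkowitz, and G. Zuzic. Adaptive-adversary-robust algorithms via small copy tree embeddings. In *ESA*, 2022.

[14] Z. Jiang, K. Munagala, and K. Wang. Approximately stable committee selection. In *STOC*, 2020.

[15] R. Kyng and S. Sachdeva. Approximate Gaussian elimination for Laplacians: fast, sparse, and simple. In *FOCS*, 2016.

[16] R.-H. Li, J. X. Yu, X. Huang, and H. Cheng. Random-walk domination in large graphs: problem definitions and fast solutions. arXiv:1302.4546, 2013.

[17] R. Peng, S. Sachdeva, J. Yang, and Y. Zhao. Fully dynamic random-walk quantities on undirected expanders and κ-uniform directed graphs. arXiv:2610.17712, 2026.

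[18] P. Sarkar and A. W. Moore. Fast dynamic reranking in large graphs. In *WWW*, 2009.

[19] A. Schild, S. Rao, and N. Srivastava. Localization of electrical flows. In *SODA*, 2018.

[20] S. Seddighin. Maximizing social influence in almost linear time. arXiv:2609.36236, 2026.

[21] D. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.*, 2011.

[22] J. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 2011.

[23] D. Wilson. Generating random spanning trees more quickly than the cover time. In *STOC*, 1996.

[24] Z. Zhang. Budget-independent influence maximization in nearly linear time. arXiv:2609.23604, 2026.

[25] X. Zhu, Z. Ghahramani, and J. Lafferty. Semi-supervised learning using Gaussian fields and harmonic functions. In *ICML*, 2003.

## APPENDIX

### A. Proof of Theorem 4.1

**Upper bound.** We use [5, Theorem 2]. For any finite collection of linear orders on $V$ and any $k\ge1$, there is a set $B$ of at most $k$ nodes such that each $a\notin B$ precedes all of $B$ in at most a $10/k$ fraction of the orders. There are finitely many sets $B$, so rational approximation extends this to any distribution over orders.

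Given $S_j$ with $|S_j|\ge2$, take the first-visit order of a walk from a uniform node of $S_j$, with the unvisited nodes appended. The choice $k=\lfloor|S_j|/2\rfloor$ gives $S_{j+1}$ with all loads at most 30. If $|S_j|=1$, take $S_{j+1}=\emptyset$.

Assemble the forest from independent walks. By the strong Markov property, the first occurrences in $F(v)$ are distributed as the first visits of a walk from $v$. This gives the identity. The number of copies of a node is a sum of independent indicators with mean at most $30K$. Chernoff's bound and a union bound give the width.

**Lower bound.** Let $V$ be the leaves of a complete binary tree. Let $\mathrm{lev}(u,v)$ be the height of the lowest common ancestor. Join every pair by an edge of weight $n^{-6\,\mathrm{lev}(u,v)}$.

Suppose $1\le i=\mathrm{lev}(v,a)<\mathrm{lev}(v,b)$. The effective conductance from $v$ to $a$ is at least $n^{-6i}$. That from $v$ to $b$ is at most $n^2n^{-6(i+1)}$, by the cut around the height-$i$ subtree of $v$. Decomposing the walk into excursions from $v$ shows that it meets $b$ before $a$ with probability at most the ratio, $n^{-4}$. For $a=v$ this probability is 0.

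Apply the identity to all label sets of size one and two. With probability at least $1-1/n\ge1/2$, every $F(v)$ contains all nodes, with first occurrences in nondecreasing order of $\mathrm{lev}(v,\cdot)$. Fix such a forest.

For the leaf set $A$ of a subtree, let $X(A)$ contain the first copy of $a$ on $F(v)$, for all $a,v\in A$. Let $A_0,A_1$ be the halves of $A$. Choose a vertex of least depth in the disjoint union $X(A_0)\cup X(A_1)$. Say it is the first copy of $a\in A_1$ on $F(v)$, with $v\in A_1$. The first copies of the nodes of $A_0$ on $F(v)$ lie strictly higher, so they are outside this union. Hence
$$|X(A)|\ge|X(A_0)|+|X(A_1)|+|A|/2.$$
So the forest has at least $\frac n2\log_2n$ copies. ∎

### B. Proof of Lemma 5.1

**Estimating loads.** Let $P'$ be the restriction of $P$ to $V\setminus B$, and let $Y=(I-P')^{-1}$. Then $\ell_{S,B}(a)=\sum_{v\notin B}s(v)Y(v,a)/Y(a,a)$. One solve gives all the numerators.

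For the denominators we follow [21, 8]. Put $M'=\mathrm{diag}(d_0)(I-P')$. By (1), $M'+M'^\top$ is diagonally dominant, so it equals $E^\top E$ for a weighted incidence matrix $E$ with $O(m)$ nonzeros. Then
$$\|EM'^{-1}\mathbf 1_a\|^2=2M'^{-1}(a,a)=2Y(a,a)/d_0(a).$$
A Johnson–Lindenstrauss projection estimates all these norms with $\tilde O(1)$ transposed solves. Since $Y(a,a)\ge1$, inverse polynomial precision suffices to obtain every load within a factor $3/2$ and an additive $1/10$. Keeping the nodes whose estimate exceeds $2C'$ implements step 2b. We make the total failure probability of the estimates at most $\eta/2$, and analyze the process with any faulty estimate replaced by the true value.

**Loads.** Since $p_t=1$, every node outside the final $B$ was removed from $O$. Its load was then at most $4C'$, and loads only decrease.

**Size.** Fix $O$ and $B$ at the start of round $i$, and a walk that meets $j$ distinct nodes of $O$ before $B$. The $l$-th of these receives load from this walk after the round only if none of the first $l$ is in $Z_i$. Moreover
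$$p_i\sum_{l=1}^j(1-p_i)^l\le1-(1-p_i)^j\le\Pr(\text{the walk meets }Z_i).$$
Hence $p_i\,\mathbb E\sum_{a\in O}\ell_{S,B\cup Z_i}(a)\le\mathbb E\,\mathrm{cov}_S(Z_i)$. The surviving nodes have load above $C'$ and are next sampled at rate $2p_i$. Therefore
$$\mathbb E|Z_{i+1}|\le\frac2{C'}\,\mathbb E\,\mathrm{cov}_S(Z_i)\le\frac\beta{16t}\big(k+\mathbb E|Z_i|\big).$$
Since $\mathbb E|Z_0|\le\beta/8$, induction gives $\mathbb E|Z_i|\le\beta k/(8t)$ for $i\ge1$. So $\mathbb E|B|\le\beta k/4$, and each attempt succeeds with probability at least $3/4$. ∎

### C. Proof of Theorem 5.2

We obtain $d_0$ with failure probability at most $\xi$, and condition on it. Constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $\gamma$.

We use Freedman's inequality in the following form [22]. Suppose a martingale of $p\times p$ matrices starts at 0 and has increments of norm at most $b$. Suppose its row and column predictable quadratic variations have norm at most $\nu$. Then its norm ever reaches $t$ with probability at most $2p\exp\big(-\frac{t^2/2}{\nu+bt/3}\big)$.

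#### C.1 One splice

Fix a labeling. A strand is *marked* if its text contains a label, and then $y(e)$ is the value of its text. Vectors are indexed by ports, with $\mathbf 1_\bot=0$. Let $\chi_e$ be 1 for unmarked strands and 0 for marked ones. Put
$$A=\sum_e\omega_e\chi_e\mathbf 1_{e^-}\mathbf 1_{e^+}^\top,\quad M=\mathrm{diag}(d)-A,\quad c=\sum_{e\text{ marked}}\omega_ey(e)\mathbf 1_{e^-},$$
$$a_e=\chi_e\mathbf 1_{e^-}-\mathbf 1_{e^+},\qquad b_e=\chi_e\mathbf 1_{e^+}-\mathbf 1_{e^-}.$$

The *port walk* follows outgoing strands in proportion to their weights until it reaches $\bot$. When $M$ is invertible, $G=M^{-1}$ is given by a nonnegative Neumann series, and it decreases entrywise when $L$ grows. The vector $h=Gc$ gives the expected value of the text read by the port walk, so $0\le h\le1$. Initially $h(v^*)=f(v)$.

Since incoming and outgoing weights agree,
$$\sum_{e^+=x}\omega_ea_e=-M\mathbf 1_x,\qquad\sum_{e^-=x}\omega_eb_e^\top=-\mathbf 1_x^\top M.\tag{2}$$
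For the same reason, $U=M+M^\top$ is the Laplacian of an undirected network grounded at $\bot$. An unmarked strand joins its two ends with conductance $\omega_e$. A marked strand joins each end to the ground with conductance $\omega_e$. In particular,
$$\sum_e\omega_ea_ea_e^\top\preceq U,\qquad\sum_e\omega_eb_eb_e^\top\preceq U.\tag{3}$$

A splice of $(e,e')$ at $x$ changes $M$ by $-\alpha a_eb_{e'}^\top$. It changes $c$ by $\alpha y(e')a_e$ if $e'$ is marked, and leaves $c$ unchanged otherwise. Put $\theta=\alpha b_{e'}^\top Ga_e$. Let $h[e']$ be $y(e')$ if $e'$ is marked and $h(e'^+)$ otherwise, with $h(\bot)=0$. For $\theta\ne1$, the Sherman–Morrison formula gives
$$\Delta G=\frac{\alpha\,Ga_eb_{e'}^\top G}{1-\theta},\qquad\Delta h=\frac{\alpha\,(h[e']-h(x))}{1-\theta}\,Ga_e.\tag{4}$$

#### C.2 Good states

Let $U_0$ be the initial $U$ for the given labeling. It is positive definite, because every port is joined to the ground. Put $H=2U_0^{-1}+\mathrm{diag}(\kappa)$.

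The quantity $a_e^\top U_0^{-1}a_e$ is an effective resistance in the initial network. If $e$ is unmarked, its initial pieces connect its two ends. If $e$ is marked, the pieces from the last marked one onward connect $e^+$ to the ground. Either way the resistance is at most $r(e)$. The same holds for $b_e$, using the first marked piece. Hence
$$a_e^\top Ha_e\le\rho(e),\qquad b_e^\top Hb_e\le\rho(e).\tag{5}$$

For $a\notin B$, let $\mu_a$ be $\sum_{v\in S}h(v^*)$ for the labeling that is 1 on $a$ and 0 on $B$. Call a state *good* if:

- **(G1)** At most $7J\Phi/\tau$ strands have positive weight.
- **(G2)** For every $L$ with $|L|\le1$, the matrix $M$ is invertible and $\|H^{-1/2}GH^{-1/2}\|\le2$.
- **(G3)** $\mu_a\le2C$ for all $a\notin B$.

The initial state is good. Indeed, $\mu_a$ starts as the load of $a$. Also, $\psi=Gz$ satisfies $\psi^\top U_0\psi=2\psi^\top z$, so $\|\psi\|_{U_0}\le2\|z\|_{U_0^{-1}}$. The norm in (G2) is therefore initially at most 1. For the analysis, we freeze the process at its first state that is not good.

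Splices preserve $\sum_e\omega_er(e)=m_0$. Degrees only decrease, so $d(x)\kappa(x)\le2J$. Hence $\sum_e\omega_e\rho(e)\le\Phi$. Since $1/\alpha\le1/q_e+1/q_{e'}$, the probabilities in a step from a good state sum to at most
$$\frac2N\sum_e\frac{\omega_e}{q_e}\le\frac2N\cdot\frac{(7J+1)\Phi}\tau\le1.$$
Degrees stay positive, because $\alpha\le\tau/\kappa(x)\le\tau d'(x)/2$.

The next lemma extends (G2) from single labels to all labelings.

**LEMMA C.1.** *In a good state, for every labeling and every strand $e$ with head $x\in V$, the entries of $\psi=Ga_e$ and the number 0 lie in an interval of length $4\rho(e)$. Consequently $|\theta|\le4\tau$ for every possible splice.*

*Proof.* The matrix $M$ is invertible, by comparison with $L=\emptyset$. Let $Z$ be the support of $a_e$. Since $M\psi$ vanishes off $Z$, the value $\psi(z)$ is the expected value of $\psi$ where the port walk from $z$ first reaches $Z$. The walk contributes 0 if it first uses a marked strand or reaches $\bot$.

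Each row of $G$ is largest on the diagonal, by the same argument for the reversed walk. So if $a_e=\mathbf 1_u-\mathbf 1_x\neq 0$, then $\psi(x)\le0\le\psi(u)$. If $a_e=-\mathbf 1_x$, then $\psi(x)=-G(x,x)$. In all cases an interval of length $a_e^\top Ga_e$ suffices.

Suppose $a_e=-\mathbf 1_x$. If $e$ is marked, reduce $L$ to one label in its text. Otherwise reduce $L$ to $\emptyset$. This leaves $a_e$ unchanged and does not decrease $G(x,x)$. So $a_e^\top Ga_e\le2\rho(e)$ by (G2) and (5).

Suppose $a_e=\mathbf 1_u-\mathbf 1_x\neq0$. Write the Schur complement of $M$ on $\{u,x\}$ as $\begin{pmatrix}p_1&-t_1\\-t_2&p_2\end{pmatrix}$. It inherits row and column dominance, so $0\le t_1,t_2\le\min\{p_1,p_2\}$. Then
$$\max_i\frac1{p_i}\le a_e^\top Ga_e=\frac{p_1+p_2-t_1-t_2}{p_1p_2-t_1t_2}\le\frac1{p_1}+\frac1{p_2}.$$
The left inequality is $(p_i-t_1)(p_i-t_2)\ge0$. The right one follows from $p_1(p_2-t_2)\le p_1p_2-t_1t_2$ and its mirror image. Each $p_i$ is a degree minus a total weight of unmarked return paths, so it can only increase with $L$. Thus $a_e^\top Ga_e$ is at most twice its value for $L=\emptyset$, and hence at most $4\rho(e)$.

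Finally, $b_{e'}^\top\psi$ is a difference of two points of the interval, and $\alpha\rho(e)\le\tau$. ∎

#### C.3 The entropy inequality

Let $\sigma$ be the indicator of a set of source ports, and let $\mu=\sigma^\top h$.

**LEMMA C.2.** *For every labeling, a step from a good state satisfies*
$$\mathbb E|\Delta\mu|\le4\Lambda(\mu+\xi)/N,\qquad|\mathbb E\,\Delta\mu|\le16\tau\Lambda(\mu+\xi)/N.$$

*Proof.* Put $g=G^\top\sigma\ge0$ and $g[e]=\chi_eg(e^-)$, with $g(\bot)=0$. At a node $x\in V$, let $\mathbb E_x$ draw an incoming $e$ and an outgoing $e'$ independently by weight. We have $\mathbb E_xg[e]=g(x)$ by (2), and $\mathbb E_xh[e']=h(x)$ since $Mh=c$. By (4),
$$\mathbb E\,\Delta\mu=\frac1N\sum_{x\text{ active}}d(x)\,\mathbb E_x\frac{(g[e]-g(x))(h[e']-h(x))}{1-\theta}.$$
Without the denominator, every term of the sum is zero. Also $|\frac1{1-\theta}-1|\le8\tau$. So $|\mathbb E\Delta\mu|\le8\tau\mathcal V/N$ and $\mathbb E|\Delta\mu|\le2\mathcal V/N$, where
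$$\mathcal V=\sum_{x\in V}d(x)\;\mathbb E_x|g[e]-g(x)|\;\mathbb E_x|h[e']-h(x)|.$$

Let $\varphi(t)=t\ln t$. Put $\mathrm{Ent}_xg=\mathbb E_x\varphi(g[e])-\varphi(g(x))\ge0$, and define $\mathrm{Ent}_xh$ in the same way from outgoing strands. Pinsker's inequality gives $\mathbb E_x|g[e]-g(x)|\le\sqrt{2g(x)\mathrm{Ent}_xg}$, and likewise for $h$. By the inequality of arithmetic and geometric means,
$$\mathcal V\le\sum_{x\in V}d(x)g(x)\,\mathrm{Ent}_xh+\sum_{x\in V}d(x)h(x)\,\mathrm{Ent}_xg.$$

Both sums telescope. Since $\varphi\le0$ on $[0,1]$, every port satisfies $0\le d(x)\mathrm{Ent}_xh\le-(M\varphi(h))(x)$. So by concavity the first sum is at most
$$-g^\top M\varphi(h)=-\sigma^\top\varphi(h)\le\mu\ln(|S|/\mu).$$

For $x\in V$ we have $d(x)\mathrm{Ent}_xg=-(\varphi(g)^\top M)(x)$. At a source port the column of $M$ is a unit vector and $g=\sigma\in\{0,1\}$, so $\varphi(g)^\top M$ vanishes there. The second sum therefore equals
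$$-\varphi(g)^\top Mh=\sum_xc(x)g(x)\ln\frac1{g(x)}\le\mu\ln\frac{\sum_xc(x)}\mu.$$
Here we used $g^\top c=\mu$ and Jensen's inequality.

Both $|S|$ and $\sum_xc(x)$ are at most $\Gamma$. Hence $\mathcal V\le2\mu\ln(\Gamma/\mu)\le2\Lambda(\mu+\xi)$. ∎

**LEMMA C.3.** *Let $L\supseteq B$, let $\mu=\sum_{v\in S}h(v^*)$ have initial value $\mu_0$, and let $R\ge\max\{1,\mu_0\}$. For $\lambda\in[\epsilon,1]$, the frozen process ever has $|\mu-\mu_0|>\lambda R/2$ with probability at most $2e^{-3\lambda^2R\Lambda}$.*

*Proof.* In a good state, start a port walk at every source port. For any port $z$, the expected number that reach $z$ along unmarked strands is at most $2C$. Indeed, it is 1 for a source port and 0 for $z\in B$. Otherwise such a walk reads $z$ before any node of $B$, so the number is at most $\mu_z$.

The description of $\psi$ in Lemma C.1 now gives $|\sigma^\top Ga_e|\le4C\cdot4\rho(e)$. By (4), $|\Delta\mu|\le32C\tau$.

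Stop also when the deviation first exceeds $\lambda R/2$. Before then, $\mu+\xi\le3R$. By Lemma C.2, the total drift over $JN$ steps is at most $48\tau\Lambda JR\le\lambda R/4$. The total conditional variance is at most $32C\tau\cdot12\Lambda JR=O(\gamma R/\Lambda)$. By Freedman's inequality, the martingale part reaches $\lambda R/4$ with probability at most $2\exp(-\Omega(\lambda^2R\Lambda/\gamma))$. ∎

#### C.4 The process stays good

**LEMMA C.4.** *The process freezes with probability at most $3\xi$.*

*Proof.* We show that the frozen process violates each condition with probability at most $\xi$.

**(G1).** The number of strands of positive weight grows, by one, only when a splice exhausts neither strand. In that case $1/\alpha\le(\rho(e)+\rho(e'))/\tau$. So this has conditional probability at most $2\Phi/(\tau N)$ in each step. By Chernoff's bound, it happens more than $6J\Phi/\tau$ times with probability at most $e^{-2J\Phi/\tau}\le\xi$.

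**(G3).** Apply Lemma C.3 to each $\mu_a$, with $R=C$ and $\lambda=1$. The total probability is at most $2ne^{-3\Lambda}\le\xi$.

**(G2).** Fix $L$ with $|L|\le1$ and a phase, during which $H$ is constant. Put
$$\hat G=H^{-1/2}GH^{-1/2},\quad\hat a_e=H^{-1/2}Ga_e,\quad\hat b_e=H^{-1/2}G^\top b_e.$$
In a good state, (5) gives $\|\hat a_e\|^2,\|\hat b_e\|^2\le4\rho(e)$. Since $GUG^\top=G^\top UG=G+G^\top$, (3) gives
$$\sum_e\omega_e\hat a_e\hat a_e^\top\preceq4I,\qquad\sum_e\omega_e\hat b_e\hat b_e^\top\preceq4I.\tag{6}$$
The increment $\Delta\hat G=\alpha\hat a_e\hat b_{e'}^\top/(1-\theta)$ has norm at most $8\tau$. By (6), both $\mathbb E\,\Delta\hat G\Delta\hat G^\top$ and $\mathbb E\,\Delta\hat G^\top\Delta\hat G$ have norm at most $64\tau/N$.

For the mean, write $\frac1{1-\theta}=1+\frac\theta{1-\theta}$. By (2), the first part contributes exactly
$$\frac1N\sum_{x\text{ active}}\frac{\mathbf 1_x\mathbf 1_x^\top}{d(x)}$$
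to $\mathbb E\Delta G$. By (6) and Cauchy–Schwarz, the second contributes a matrix of norm at most $32\tau/N$ to $\mathbb E\Delta\hat G$.

So throughout the phase,
$$G=G_{\rm start}+D+H^{1/2}(X+Y)H^{1/2}.$$
Here $D$ is diagonal and lies between 0 and this phase's increase of $\mathrm{diag}(\kappa)$. Also $\|X\|\le32\tau$, and $Y$ is a martingale with quadratic variations at most $64\tau$. By Freedman's inequality, $\|Y\|\le1/(2J)$ throughout, except with probability $\Gamma e^{-\Omega(\Lambda/\gamma)}$. The sum of this over $J$ phases and $n+1$ sets $L$ is at most $\xi$.

Let $H'$ be the value of $H$ before the phase. Suppose $|p^\top G_{\rm start}z|\le k\|p\|_{H'}\|z\|_{H'}$ for all $p,z$, with $k\ge1$. Since $H'+D\preceq H$, Cauchy–Schwarz gives
$$|p^\top(G_{\rm start}+D)z|\le k\|p\|_H\|z\|_H.$$
So the bound on $\|\hat G\|$ grows by at most $32\tau+1/(2J)\le1/J$ per phase. It starts at 1 and therefore never exceeds 2. ∎

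#### C.5 Accuracy and running time

**Leftover weight.** In one step, the degree of an active $x$ falls by $d(x)/N$ in expectation. So $d(x)\mathbf 1\{x\text{ active, not frozen}\}$ has expectation at most $d'(x)/e$ at the end of a phase. An inactive node has $d(x)\le d'(x)/2$, and $\frac12+\frac1e\le e^{-1/8}$. The final total $d_{\rm left}=\sum_{x\in V}d(x)$ thus satisfies
$$\mathbb E[d_{\rm left};\text{ not frozen}]\le e^{-J/8}\Gamma\le\xi.$$

Given a good final state, the lists drawn in step 3 are independent. For $L\supseteq B$, the value $y(W_v)$ has conditional mean $c(v^*)$. Moreover
$$h(v^*)\ge c(v^*),\qquad\sum_{v\in S}\big(h(v^*)-c(v^*)\big)\le d_{\rm left},\tag{7}$$
because only strands with head in $V$ contribute to the difference.

In particular, a node $a\notin B$ lies in at most $\mu_a\le2C$ lists in expectation. By Chernoff's bound, the limit in (a) is exceeded with probability at most $n2^{-3\Lambda}\le\xi$.

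Let $\mathcal G$ be the event that $d_0$ is found, the process never freezes, $d_{\rm left}\le\epsilon/4$, and the limit in (a) is respected. It fails with probability at most $5\xi+4\xi/\epsilon\le\eta/10$.

**Part (b).** Apply Lemma C.2 with $\sigma=\mathbf 1_{v^*}$. At the end of the frozen process, $\mathbb E(h(v^*)+\xi)$ lies between $(1\pm16\tau\Lambda/N)^{JN}(f(v)+\xi)$. This is within a factor $1\pm\epsilon$ of $f(v)+\xi$. By (7), passing to $\mathbb E\,y(W_v)$ costs at most $\xi+\Pr(\text{not }\mathcal G)$. This proves (b).

**Part (c).** Apply Lemma C.3 with $\lambda=\epsilon$. Consider a good final state outside its exceptional event, with $d_{\rm left}\le\epsilon/4$. By (7), the conditional mean of $\sum_vy(W_v)$ is within $3\epsilon R/4$ of $\sum_vf(v)$, and so is at most $2R$. By Bernstein's inequality, a further deviation of $\epsilon R/4$ has probability at most $2e^{-\epsilon^2R/70}$. This proves (c).

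**Time for splicing.** To perform a step, select each end of each strand $e$ with probability $\omega_e/(Nq_e)$, or select nothing. If the selected end is an active node, draw a partner there by weight. Accept the pair with probability $(1/\alpha)/(1/q_e+1/q_{e'})$. This gives the required distribution. With balanced search trees, rebuilt in each phase, a step takes $\tilde O(1)$ amortized time. There are $JN=\tilde O(C(m+|S|)/\epsilon)$ steps.

**Time for the lists.** Expand the strand drawn for $v$ from left to right, and stop at the first node of $B$. Skip any strand already expanded for $v$, since it contains nothing new. Every expanded strand has tail $v^*$ or a tail in $W_v\setminus B$, because the preceding text ends in that tail. So on $\mathcal G$ each of the at most $m_0+JN$ strands is expanded at most $12C+3\Lambda$ times. This meets the time bound, and the algorithm does not give up on $\mathcal G$. ∎

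### D. Proof of Theorem 5.3

Choose each $S_{j+1}$ by Lemma 5.1 with $R=k=|S_j|$ and $\beta=1/2$. Except with probability $\eta/2$, all loads are at most $C=O(\log n)$. Condition on such sets. Run the splicing algorithm independently at each level, with $\epsilon'=\epsilon/(2K)$ and $\eta'=\eta/(4K)$. Theorem 5.2 gives the time and the width.

Fix a labeling. For $v\in S_j$, let $f_j(v)$ be the expected value of the sequence read upward from $(v,j)$. Define $y'$ on $L\cup S_{j+1}$ to be $f_{j+1}$ on $S_{j+1}$ and $y$ elsewhere. Let $f'$ be its harmonic function. The levels are independent, so $f_j(v)=\mathbb E\,y'(W_v)$. By Theorem 5.2(b), $|f_j-f'|\le\epsilon'f'+\eta'$ on $S_j$.

By the strong Markov property, $f$ is the harmonic function of its own values on $L\cup S_{j+1}$. So if $|f_{j+1}-f|\le af+b$ on $S_{j+1}$, then $|f'-f|\le af+b$ everywhere. Hence on $S_j$,
$$|f_j-f|\le\big((1+a)(1+\epsilon')-1\big)f+(1+\epsilon')b+\eta'.$$
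Starting from $a=b=0$ at $S_K=\emptyset$, we get $|f_0-f|\le\epsilon f+\eta/2$. Faulty stop sets add at most $\eta/2$. ∎

### E. Proof of Theorem 6.3

Delete the negative nodes, so that a walk stops when it would enter one. The matrix remains $\delta$-discounted, and $\mathrm{Inf}(A)=\sum_v\Pr_v(\text{the walk visits }A)$. Let $n'\le n$ nodes remain. We may assume $1\le k\le n'$. Let $A^*$ be optimal, with value $\mathrm{OPT}\in[k,n']$.

We try all guesses $o=k2^i\le n'$, evaluate each output by one linear solve, and return the best. Consider the guess with $o\le\mathrm{OPT}<2o$.

Let $R$ be a large constant times $k\epsilon^{-2}\ln n$. Let $S$ consist of $\lfloor Rn'/(4o)\rfloor$ independent uniform nodes, and put $p=|S|/n'$. Then
$$|S|=O(n\epsilon^{-2}\log n),\qquad R/8\le p\,\mathrm{OPT}\le R/2.$$
By Bernstein's inequality and a union bound, with high probability
$$|\mathrm{cov}_S(A)-p\,\mathrm{Inf}(A)|\le\epsilon R\quad\text{for all }|A|\le k.\tag{8}$$
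In particular $\mathrm{cov}_S(A)\le R$ for these sets. By subadditivity, $\mathrm{cov}_S(Z)\le R(1+|Z|/k)$ for all $Z$.

Lemma 5.1 with $\beta=\epsilon$ gives a stop set $B$ with $|B|\le\epsilon k$ and loads at most $C=\tilde O(\epsilon^{-3})$. Run the splicing algorithm with a polynomially small $\eta$. Let $\widehat{\mathrm{cov}}(Z)$ be the number of lists that meet $Z$. Since $\mathrm{cov}_S(B\cup A)\le2R$, Theorem 5.2(c) and a union bound give, with high probability,
$$|\widehat{\mathrm{cov}}(B\cup A)-\mathrm{cov}_S(B\cup A)|\le2\epsilon R\quad\text{for all }|A|\le k.\tag{9}$$

Starting from $B$, add $k-|B|\ge(1-\epsilon)k$ nodes greedily for $\widehat{\mathrm{cov}}$, and call the result $A$. Each addition closes at least a $1/k$ fraction of the remaining gap to $\widehat{\mathrm{cov}}(B\cup A^*)$. So
$$\widehat{\mathrm{cov}}(A)\ge(1-e^{\epsilon-1})\,\widehat{\mathrm{cov}}(B\cup A^*).$$
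With (8) and (9), this gives
$$p\,\mathrm{Inf}(A)\ge(1-e^{\epsilon-1})\,p\,\mathrm{OPT}-6\epsilon R\ge(1-1/e-O(\epsilon))\,p\,\mathrm{OPT}.$$

By Theorem 5.2(a), the lists have total length $\tilde O(Cn+|S|)$. Greedy coverage takes time nearly linear in this length. The time bounds of Lemma 5.1 and Theorem 5.2 hold for wrong guesses as well, so the total is $\tilde O(m/\epsilon^9)$. Rescaling $\epsilon$ completes the proof. ∎
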